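\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\T}{^{\top}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\lto}{\xrightarrow{L}}

\title{A short proof of root $n$ asymptotic normality for supervised and
semi-supervised extremile regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear extremile regression can be fitted by minimizing an integrated quantile
loss, and unlabeled covariates can be used to reweight that loss.
\citet{JY} showed that the resulting estimator is consistent and asymptotically
normal, even if the working model is wrong. This article gives a short,
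self-contained proof of their theorem. The score is evaluated only at nonrandom
parameter values, where Chebyshev's inequality controls it. One subgradient
inequality then gives consistency, the $\sqrt n$ rate and the linear expansion
together. The proof needs no uniform law of large numbers, no convergence of
sample Hessians and no convexity lemma. It also works under weaker conditions,
which allow nondifferentiable scores, unbounded auxiliary variables and any
limiting proportion of unlabeled data.
\end{abstract}

\section{Introduction}
A measure of tail risk should reflect the size of large losses as well as their
frequency. The extremiles of \citet{DGS19} do so by averaging the quantile
function against a weight that favors one tail. In the regression setting of
\citet{DGS22}, the order-$\tau$ extremile of $Y$ given $X$ is
\begin{equation}\label{ext}
\xi_\tau(X)=\int_0^1 q_u(X)J_\tau(u)\,du ,
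\end{equation}
where $q_u(X)$ is the conditional $u$th quantile. For $\tau\ge1/2$ the weight is
$J_\tau(u)=ru^{r-1}$ with $r=\log(1/2)/\log\tau$, and for $\tau<1/2$ it is
$J_\tau(u)=J_{1-\tau}(1-u)$.

\citet{JY} combined \eqref{ext} with the parametric quantile coefficients of
\citet{FB} to obtain a $\sqrt n$-consistent estimator of a linear extremile
model. They brought in unlabeled data by the projection method of \citet{SLZ}.
Their main result, Theorem 3.1, gives the limit law of this semi-supervised
estimator, and their other results for the proposed estimators are derived from
it. \citet{JYW} restate it under the same conditions. The proof in \citet{JY}
has two stages. A uniform law of large numbers gives consistency, and a Taylor
expansion with a Hessian at a random point gives normality.

For convex criteria there is a well-known way to merge the two stages; see
\citet{Hab}, \citet{Pol}, \citet{Nie}, \citet{HP} and, for a recent account,
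\citet{Bru}. It rests on the convexity lemma, which turns pointwise convergence
of convex functions into locally uniform convergence. There is a parallel theory
for monotone estimating functions \citep{Jur,Bro,Rit}; see also
\citet[Theorem 13.3.1]{Cui}. Our argument belongs to this tradition but omits
the passage to uniform convergence. Instead we use a device of \citet{Min}: a
solution is located by the inequalities that it satisfies at \emph{other}
points. We may choose those points in advance, and finitely many are enough.

The contributions are the following.

(i) We prove the theorem of Jiang and Yu under its original conditions. The
probabilistic tools are Chebyshev's inequality, the ordinary law of large
numbers, the central limit theorem and Slutsky's lemma.

(ii) The same proof treats the supervised and semi-supervised estimators
together. It does not need a smooth sample score, an assumption that can fail
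for a polynomial basis.

Section 2 describes the model and supervised learning. Section 3 states the
semi-supervised results and compares the proofs. Section 4 gives two examples,
and Section 5 concludes. The proofs are in the Appendix.

\section{Linear extremile regression and its estimation}
\subsection{The model}
Let $X\in\R^p$, and let $b(u)\in\R^q$ be a vector of known functions on $(0,1)$.
If $q_u(X)=X\T\alpha_0b(u)$ for a $p\times q$ matrix $\alpha_0$, then
\eqref{ext} becomes $\xi_\tau(X)=X\T\beta_\tau$ with
\[
\beta_\tau=\alpha_0c_\tau,\qquad c_\tau=\int_0^1b(u)J_\tau(u)\,du .
\]
We consider only those $\tau$ for which $c_\tau$ is finite. It is convenient to
stack the columns of $\alpha$ into $\theta=\mathrm{Vec}(\alpha)\in\R^k$, where
$k=pq$. With $X_u=b(u)\otimes X$ and $\tilde b(\tau)=c_\tau\otimes I_p$,
\begin{equation}\label{vec}
X\T\alpha b(u)=X_u\T\theta,\qquad \alpha c_\tau=\tilde b(\tau)\T\theta .
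\end{equation}
Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm
of a matrix.

\subsection{Supervised learning}
Let $\rho_u(r)=r\{u-I(r<0)\}$ be the check function. The loss and the score of
one observation are
\[
L(\theta)=\int_0^1\rho_u(Y-X_u\T\theta)\,du,\qquad
s(\theta)=\int_0^1X_u\{I(Y<X_u\T\theta)-u\}\,du .
\]
Let $\Theta\subset\R^k$ be a compact set on which these integrals converge
almost surely. Convergence is implicit in condition C2 below, and is automatic
when $b$ is integrable. Since $\rho_u(r')\ge r'\{u-I(r<0)\}$ for all $r,r'$,
with equality when $r'=r$, integration over $u$ gives the subgradient inequality
\begin{equation}\label{sub}
s(\theta)\T(\theta'-\theta)\le L(\theta')-L(\theta),
\qquad \theta\in\Theta,\ \theta'\in\R^k .
\end{equation}
For independent copies $(Y_i,X_i)$, $1\le i\le n$, of $(Y,X)$, write $L_i$ and
$s_i$ for the loss and the score. The supervised estimators are
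\begin{equation}\label{sl}
\hat\theta=\arg\min_\theta\sum_{i=1}^nL_i(\theta),\qquad
\hat\beta_\tau=\tilde b(\tau)\T\hat\theta .
\end{equation}
Here and below the minimum may be taken over $\Theta$ or over $\R^k$, and any
measurable choice of minimizer is allowed. Minimizers exist with probability
tending to one (Remark \ref{exist}).

\subsection{Large sample properties}
Conditions C1--C5 and Theorems 2.1, 2.2, 3.1 and 3.2 are those of \citet{JY}.
We keep their numbering and write the conditions for a single observation.

\medskip
\textbf{C1}: $\theta_0=\mathrm{Vec}(\alpha_0)$ lies in the interior of $\Theta$,
and $E\{s(\theta_0)\mid X\}=0$.

\textbf{C2}: $s$ is continuously differentiable, and $\sup_\Theta L^2$,
$\sup_\Theta\|s\|^2$ and $\sup_\Theta\|\nabla s\|$ have finite expectations.

\textbf{C3}: $H=E\nabla s(\theta_0)$ is nonsingular.

\begin{thm}\label{t21}
Under C1--C3, $\hat\theta\pto\theta_0$ and
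\[
\sqrt n(\hat\theta-\theta_0)\lto \mathrm N(0,H^{-1}\Sigma H^{-1}),
\qquad \Sigma=E\{s(\theta_0)s(\theta_0)\T\}.
\]
\end{thm}

\begin{thm}\label{t22}
Under C1--C3,
$\sqrt n(\hat\beta_\tau-\beta_\tau)\lto
\mathrm N\big(0,\tilde b(\tau)\T H^{-1}\Sigma H^{-1}\tilde b(\tau)\big)$.
\end{thm}

Jiang and Yu also assert consistency of $\hat\theta$ without C3. That side
statement needs an identifiability assumption, and is treated in Appendix B.

\section{Semi-supervised learning}
\subsection{Data representation}
We now also observe $X_{n+1},\dots,X_{n+N}$. These are independent copies of
$X$, independent of the labeled sample, and $N$ may depend on $n$. The
proportion of unlabeled data is $\lambda_n=N/(n+N)$.

\subsection{The target parameter}
The linear model is no longer assumed to hold. The targets are
\[
\theta^*=\arg\min_\theta EL(\theta),\qquad
\beta^*_\tau=\tilde b(\tau)\T\theta^* .
\]

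\subsection{The weighted estimator}
Let $Z\in\R^d$ be a fixed function of $X$ whose first coordinate is $1$. Put
$\Sigma_Z=E(ZZ\T)$ and $\hat\Sigma_Z=n^{-1}\sum_{i=1}^nZ_iZ_i\T$. The estimators
of \citet{JY} are $\tilde\beta_\tau=\tilde b(\tau)\T\tilde\theta$ and
\begin{equation}\label{ssl}
\tilde\theta=\arg\min_\theta\sum_{i=1}^n\omega_iL_i(\theta),\qquad
\omega_i=1+\frac1n\sum_{j=n+1}^{n+N}Z_j\T\hat\Sigma_Z^{-1}Z_i .
\end{equation}
For $N=0$ this is \eqref{sl}. For $N>0$ some weights may be negative, so the
criterion need not be convex in a given sample.

\subsection{Large sample properties}
Two more conditions are used.

\medskip
\textbf{C4}: $\theta^*$ lies in the interior of $\Theta$, and
$\tilde H=E\nabla s(\theta^*)$ is nonsingular.

\textbf{C5}: $Z$ is almost surely bounded, and $\Sigma_Z$ is nonsingular.

\medskip\noindent
Let $A=\Sigma_Z^{-1}E\{Zs(\theta^*)\T\}$. When $\lambda_n\to\lambda$, put
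$V=\lambda A\T Z$ and $W=s(\theta^*)-V$.

\begin{thm}\label{t31}
Assume C2, C4 and C5. Let $n,N\to\infty$ with $n/N\to\rho\in[0,\infty)$, so that
$\lambda=1/(1+\rho)$. Then $\tilde\theta\pto\theta^*$ and
\[
\sqrt n(\tilde\theta-\theta^*)\lto
\mathrm N(0,\tilde H^{-1}\Sigma_\rho\tilde H^{-1}),\qquad
\Sigma_\rho=E(WW\T)+\rho E(VV\T).
\]
\end{thm}

\begin{thm}\label{t32}
Under the same conditions,
$\sqrt n(\tilde\beta_\tau-\beta_\tau^*)\lto\mathrm N\big(0,
\tilde b(\tau)\T\tilde H^{-1}\Sigma_\rho\tilde H^{-1}\tilde b(\tau)\big)$.
\end{thm}

\begin{remark}
\citet{JY} write $N/(n+N)$ in $V$ and $W$. We write its limit, since
$\Sigma_\rho$ is a limiting covariance. The score in their covariance formulas
is read as that of one observation.
\end{remark}

Our proof uses only the following consequences of C2, C4 and C5.

\medskip
\textbf{D1}: $\theta^*$ lies in the interior of $\Theta$, $Es(\theta^*)=0$ and
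$E\|s(\theta^*)\|^2<\infty$. For some symmetric nonsingular $\tilde H$, as
$h\to0$,
\[
E\|s(\theta^*+h)-s(\theta^*)\|^2\to0,\qquad
Es(\theta^*+h)=\tilde Hh+o(\|h\|).
\]

\textbf{D2}: $E\|Z\|^2<\infty$, and $\Sigma_Z$ is nonsingular.

\begin{thm}\label{t33}
Let $\theta^*$ be any point satisfying D1, and assume D2. Let $n\to\infty$ with
$N\ge0$ and $\lambda_n\to\lambda\in[0,1]$. Then $\tilde\theta\pto\theta^*$ and
\[
\sqrt n(\tilde\theta-\theta^*)\lto
\mathrm N(0,\tilde H^{-1}\Omega_\lambda\tilde H^{-1}),\qquad
\Omega_\lambda=E(WW\T)+\lambda(1-\lambda)A\T\Sigma_ZA .
\]
\end{thm}

Expanding $E(WW\T)$ gives $\Omega_\lambda=\Omega_0-\lambda A\T\Sigma_ZA$. This
recovers the conclusion of Jiang and Yu that unlabeled data never increase the
asymptotic variance.

\subsection{Comparison with earlier proofs}
The proof in \citet{JY} first standardizes $Z$ by an affine invariance argument.
It then proves uniform convergence of the criterion, using a lemma of
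\citet{Tau}, and deduces consistency. Next it expands the estimating equation,
controls the Hessian at a random intermediate point, and takes an identity and a
remainder estimate from \citet{SLZ}. Of these steps we keep only the identity,
which is proved in one line before \eqref{w}.

Once the weights are known to be positive, one could instead apply the Basic
Corollary of \citet{HP}. Written out, that route requires a quadratic expansion
of the criterion, positive definiteness of $\tilde H$, the convexity lemma, and
a second lemma comparing the minimizers of uniformly close functions. Here a
linear expansion of the score replaces the first item, and nonsingularity
replaces the second. Lemma \ref{key} replaces both lemmas, and its proof is one
chain of inequalities.

\section{Examples}
These examples show what is gained by D1. The proofs do not depend on them.

\subsection{Example 1: a bounded conditional density}
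Suppose that $\int_0^1\|b(u)\|^2du$, $E\|X\|^2$ and $E|Y|$ are finite, and that
the minimizer $\theta^*$ is interior to $\Theta$. Let the conditional
distribution function $F(\cdot\mid X)$ have a density $f(\cdot\mid X)$ that is
bounded by a constant and is continuous at $X_u\T\theta^*$ for almost all
$(X,u)$. By dominated convergence,
$Es(\theta)=E\int_0^1X_u\{F(X_u\T\theta\mid X)-u\}\,du$ has derivative
\[
\tilde H=E\int_0^1f(X_u\T\theta^*\mid X)X_uX_u\T\,du
\]
at $\theta^*$. Moreover $\|s(\theta)\|^2\le\int_0^1\|X_u\|^2du$, and
\[
E\|s(\theta^*+h)-s(\theta^*)\|^2\le
E\int_0^1\|X_u\|^2I\big(|Y-X_u\T\theta^*|\le\|X_u\|\|h\|\big)\,du\to0 .
\]
Finally $Es(\theta^*)=0$ by the argument at \eqref{zero}. So D1 holds whenever
$\tilde H$ is nonsingular.

\subsection{Example 2: a polynomial basis}
Let $X=1$, $b(u)=(1,u)\T$, and let $Y$ be uniform on $(0,1)$. The model is
correct, with $\theta^*=(0,1)\T$. Example 1 gives D1 with
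$\tilde H=\int_0^1b(u)b(u)\T du$. At $\theta=(a,1)\T$, however, the first
coordinate of $s(\theta)$ is $1/2-\min\{(Y-a)_+,1\}$, which has a corner at
$a=Y$. The point $(Y,1)\T$ falls in any given neighborhood of $\theta^*$ with
positive probability. Hence C2 fails for every $\Theta$ having $\theta^*$ in its
interior, while Theorem \ref{t33} applies.

\section{Conclusion}
The limit theory of semi-supervised extremile regression follows from three
facts. The normalized weights are uniformly close to one. The weighted score has
a linear expansion at each fixed local parameter. The subgradient inequality at
finitely many such parameters locates the estimator. The form of the loss enters
only through \eqref{sub}, so the proof applies equally to other convex losses
whose subgradients satisfy D1.

\appendix
\section{Proof of Theorems}
The lemma below is a finite, stochastic form of the argument of \citet{Min}.

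\begin{lem}\label{key}
Let $H$ be a nonsingular $k\times k$ matrix, and let $\hat t_n$ and $g_n=O_p(1)$
be random vectors. Suppose that for each fixed $t\in\R^k$ there are random
vectors $G_n(t)$ with
\[
\text{\rm(a)}\ \ P\{G_n(t)\T(\hat t_n-t)\le0\}\to1,\qquad
\text{\rm(b)}\ \ G_n(t)=g_n+Ht+o_p(1).
\]
Then $\hat t_n=-H^{-1}g_n+o_p(1)$.
\end{lem}

\begin{proof}
Fix $\eps,M>0$. Choose a finite set $T\subset\R^k$ such that every vector of
norm at most $M+3\eps$ is within $\eps$ of $Ht$ for some $t\in T$. Outside an
event of probability at most $P(\|g_n\|>M)+o(1)$, we have $\|g_n\|\le M$ and,
for all $t\in T$,
\[
G_n(t)\T\hat t_n\le G_n(t)\T t,\qquad \|G_n(t)-g_n-Ht\|\le\eps .
\]
Suppose that these inequalities hold. Write $\hat t_n+H^{-1}g_n=rv$ with
$r\ge0$ and $\|v\|=1$, and pick $t\in T$ with $\|g_n+Ht-3\eps v\|\le\eps$. Then
$\|G_n(t)-3\eps v\|\le2\eps$, so
\begin{equation}\label{chain}
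\eps r\le G_n(t)\T(\hat t_n+H^{-1}g_n)
\le G_n(t)\T H^{-1}(g_n+Ht)\le5\eps\cdot\|H^{-1}\|\cdot4\eps .
\end{equation}
Thus $r\le20\|H^{-1}\|\eps$. Since $M$ may be taken arbitrarily large and $\eps$
arbitrarily small, the lemma follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t33}]
Let $\bar Z_m=m^{-1}\sum_{i=1}^mZ_i$, and let $e_1$ be the first coordinate
vector. Since $\hat\Sigma_Z\pto\Sigma_Z$, we may work on the event that
$\hat\Sigma_Z$ is invertible. From $Z_i\T e_1=1$ we get
$\hat\Sigma_Ze_1=\bar Z_n$, and hence $\bar Z_n\T\hat\Sigma_Z^{-1}Z_i=1$. The
normalized weights $w_i=n\omega_i/(n+N)$ are therefore
\begin{equation}\label{w}
w_i=\bar Z_{n+N}\T\hat\Sigma_Z^{-1}Z_i=1+\frac{Z_i\T\delta_n}{\sqrt n},\qquad
\delta_n=\hat\Sigma_Z^{-1}\sqrt n(\bar Z_{n+N}-\bar Z_n).
\end{equation}
Both sample means equal $EZ+O_p(n^{-1/2})$, so $\delta_n=O_p(1)$. Fix $t$ and
put $\theta_n=\theta^*+t/\sqrt n$, which lies in $\Theta$ for large $n$. We
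apply Lemma \ref{key} to $\tilde H$, $\hat t_n=\sqrt n(\tilde\theta-\theta^*)$
and
\[
G_n(t)=\frac1{\sqrt n}\sum_{i=1}^nw_is_i(\theta_n),\qquad
g_n=\frac1{\sqrt n}\sum_{i=1}^ns_i(\theta^*)+\sqrt nA\T(\bar Z_{n+N}-\bar Z_n).
\]

\textbf{To verify (a).}
We have $\max_{i\le n}\|Z_i\|=o_p(\sqrt n)$. This is immediate under C5, and
under D2 it follows from
$nP(\|Z\|>\eps\sqrt n)\le\eps^{-2}E\{\|Z\|^2I(\|Z\|>\eps\sqrt n)\}\to0$.
By \eqref{w}, all the $w_i$ are positive with probability tending to one. When
they are, \eqref{sub} and the definition of $\tilde\theta$ give
\[
G_n(t)\T(\hat t_n-t)=\sum_{i=1}^nw_is_i(\theta_n)\T(\tilde\theta-\theta_n)
\le\sum_{i=1}^nw_i\{L_i(\tilde\theta)-L_i(\theta_n)\}\le0 .
\]

\textbf{To verify (b).}
For each $n$ the vectors $\Delta_i=s_i(\theta_n)-s_i(\theta^*)$ are independent
and identically distributed. By \eqref{w},
\[
G_n(t)=\frac1{\sqrt n}\sum_{i=1}^ns_i(\theta^*)
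+\frac1{\sqrt n}\sum_{i=1}^n\Delta_i
+\Big[\frac1n\sum_{i=1}^n\{s_i(\theta^*)+\Delta_i\}Z_i\T\Big]\delta_n .
\]
By D1, the middle term has mean $\sqrt nE\Delta_1\to\tilde Ht$ and total
variance at most $E\|\Delta_1\|^2\to0$. So it equals $\tilde Ht+o_p(1)$. The
matrix in brackets tends in probability to $E\{s(\theta^*)Z\T\}=A\T\Sigma_Z$, by
the law of large numbers and the bound
$E\|\Delta_1Z_1\T\|\le(E\|\Delta_1\|^2E\|Z\|^2)^{1/2}\to0$. So the last term
equals $\sqrt nA\T(\bar Z_{n+N}-\bar Z_n)+o_p(1)$, and (b) holds.

\textbf{To find the limit of $g_n$.}
Separating the two samples gives
\[
g_n=\frac1{\sqrt n}\sum_{i=1}^n\{s_i(\theta^*)-\lambda_nA\T Z_i\}
+\sqrt{\lambda_n(1-\lambda_n)}\,\frac1{\sqrt N}\sum_{i=n+1}^{n+N}A\T Z_i ,
\]
where the second term is absent if $N=0$. The two terms are independent. They
are centered, because $A\T EZ=A\T\Sigma_Ze_1=Es(\theta^*)=0$. By the central
limit theorem and Slutsky's lemma, the first tends in law to
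$\mathrm N(0,E(WW\T))$. The second tends to
$\mathrm N(0,\lambda(1-\lambda)A\T\Sigma_ZA)$: if $\lambda>0$ then $N\to\infty$,
and if $\lambda=0$ its variance tends to zero. Hence
$g_n\lto\mathrm N(0,\Omega_\lambda)$, and in particular $g_n=O_p(1)$.

Lemma \ref{key} now gives
$\sqrt n(\tilde\theta-\theta^*)=-\tilde H^{-1}g_n+o_p(1)$, which proves both
assertions.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t31}]
Clearly C5 implies D2. The two limits in D1 follow from C2 by dominated
convergence. Indeed, as $h\to0$, the quantities
\[
\|s(\theta^*+h)-s(\theta^*)\|^2\quad\text{and}\quad
\|s(\theta^*+h)-s(\theta^*)-\nabla s(\theta^*)h\|/\|h\|
\]
tend to zero almost surely, and they are bounded by $4\sup_\Theta\|s\|^2$ and
$2\sup_\Theta\|\nabla s\|$. The matrix $\tilde H$ is symmetric, being an
expected Hessian. It remains to check that $Es(\theta^*)=0$. For any vector $v$
and small $\eta>0$, \eqref{sub} gives
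\begin{equation}\label{zero}
v\T Es(\theta^*+\eta v)\ge\{EL(\theta^*+\eta v)-EL(\theta^*)\}/\eta\ge0 .
\end{equation}
Letting $\eta\downarrow0$ shows that $v\T Es(\theta^*)\ge0$ for all $v$, as
required. So Theorem \ref{t33} applies. Finally
$\lambda(1-\lambda)=\rho\lambda^2$, and therefore $\Omega_\lambda=\Sigma_\rho$.
\end{proof}

\begin{proof}[\bf Proof of Theorems \ref{t21}, \ref{t22} and \ref{t32}]
Under C1--C3, the same dominated convergence argument gives D1 at $\theta_0$,
with $Es(\theta_0)=0$ now supplied by C1. Theorem \ref{t21} is then the case
$N=0$, $Z=1$ of Theorem \ref{t33}. Theorems \ref{t22} and \ref{t32} follow from
Theorems \ref{t21} and \ref{t31} on multiplying by $\tilde b(\tau)\T$; see
\eqref{vec}.
\end{proof}

\begin{remark}\label{exist}
The proof also shows that a minimizer exists. When the weights are positive, the
inequality in (a) holds on $T$ for every admissible $\theta$ whose criterion
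value is at most the least of the values at $\theta^*+t/\sqrt n$, $t\in T$. By
\eqref{chain}, this nonempty sublevel set is bounded with probability tending to
one. The criterion is then lower semicontinuous, by Fatou's lemma, and so
attains its minimum.
\end{remark}

\begin{remark}
The weights \eqref{w} are the linear calibration weights of survey sampling
\citep{DS}. Using $\max_{i\le n}\|Z_i\|=o_p(\sqrt n)$ to keep weights near one is
familiar from empirical likelihood \citep{Owen}.
\end{remark}

\section{Consistency of $\hat\theta$ without condition C3}
Conditions C1 and C2 alone do not identify $\theta_0$. If two coordinates of $X$
coincide, the loss depends on the corresponding rows of $\alpha$ only through
their sum. Distinct points then satisfy C1, and no estimator converges to all of
them. The consistency proof of \citet{JY} invokes uniqueness of the population
minimizer. With that assumption stated, finitely many test points again suffice.

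\begin{thm}
Assume C1 and C2, and let $\theta_0$ be the only minimizer of $EL(\theta)$ in
$\Theta$. Then $\hat\theta\pto\theta_0$.
\end{thm}

\begin{proof}
Fix a small $\eps>0$. For a unit vector $v$, put $\mu_v=Es(\theta_0+\eps v)$ and
$\kappa_v=\mu_v\T v$. As in \eqref{zero}, uniqueness gives $\kappa_v>0$. The
open sets $\{v':\mu_v\T v'>3\kappa_v/4\}$ cover the unit sphere, so those
indexed by some finite set $T$ do. With probability tending to one,
$a_v=n^{-1}\sum_{i=1}^ns_i(\theta_0+\eps v)$ is within $\kappa_v/4$ of $\mu_v$
for all $v\in T$. On this event write $\hat\theta-\theta_0=rv'$ with $r\ge0$ and
$\|v'\|=1$, and pick $v\in T$ whose set contains $v'$. By \eqref{sub},
$a_v\T(rv'-\eps v)\le0$. Hence
\[
r\kappa_v/2\le r\,a_v\T v'\le\eps\,a_v\T v\le5\eps\kappa_v/4 ,
\]
and $r\le5\eps/2$.
\end{proof}

\end{document}
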